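\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Convergence Proof for Tree-Routed Gradient Tracking\\ via a Virtual Iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diameter of a network limits how fast its agents can jointly minimize a
function. You and Pu recently showed that Tree-Routed Gradient Tracking
(Tree-RGT), which communicates once per update, has the optimal dependence on
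network size and diameter for smooth nonconvex stochastic problems. With $n$
agents on a tree of depth $D$, its average expected squared gradient norm over
$T$ rounds is $\cO(1/\sqrt{nT}+D/T)$. Their proof combines bounds on routing
matrices, root increments, disagreement between agents, and correlations
created by momentum. We give a short, self-contained proof that needs none of
these bounds. We apply the descent inequality to a virtual iterate that uses
each gradient in full when it reaches the root. One estimate compares this
iterate with the recent root iterates, and it accounts for routing delay and
momentum together. The algorithm, assumptions, stepsize and momentum range are
unchanged, and the two constants in the theorem improve from $240$ and $1200$
to $16$ and $240$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $n$ agents occupy the nodes of a connected undirected graph $\cG$ of
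diameter $D_\cG$. Their common task is
\begin{equation}
  \label{eq:problem}
  \min_{x\in\R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the $f_i$ are smooth, possibly nonconvex, and possibly very different
from one another. In one round, agent $i$ can sample a stochastic gradient of
$f_i$ and exchange messages with its neighbors.

Lu and De Sa \cite{lu} determined the worst-case cost of this task for
zero-respecting methods. With $B$ samples per agent per round and the other
problem parameters fixed, reaching expected gradient norm $\varepsilon$ takes
\begin{equation}
  \label{eq:benchmark}
  \Theta\Bigl(\frac{1}{nB\varepsilon^4}+\frac{D_\cG}{\varepsilon^2}\Bigr)
\end{equation}
rounds on the hardest graph of the given size and diameter. Their optimal
method alternates between phases of computation and of communication. You and
Pu \cite{youpu} attained the same dependence on $n$ and $D_\cG$ with an update
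in every round. Their method, Tree-RGT, passes models down a spanning tree,
passes gradient information up, and takes momentum steps at the root.

The method is simple, but the proof of its guarantee
\cite[Theorem~4.2]{youpu} is long. That proof follows the objective along the
root iterates. A root step contains old noise, stored in the momentum, which is
correlated with the current gradient. This correlation and the lag of the
momentum are bounded by the root increments. The increments are bounded in
terms of the disagreement between agents, and the disagreement is bounded
through products of routing matrices. This suggests the question:
\begin{center}
\emph{Does the guarantee for Tree-RGT follow from the descent argument for
plain SGD\\ and a single error estimate?}
\end{center}

It does, and the argument has three steps. We first group the samples by the
time at which they reach the root, and define a virtual iterate $z_t$ that
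takes a plain gradient step with each arriving group. We then bound the
distance from $z_t$ to each of the latest $2D+1$ root iterates, where $D$ is the
depth of the tree. Finally, we sum the descent inequality along $z_t$. The
distance bound controls the bias of the arriving gradients, and the same bound
transfers the conclusion from $z_t$ to the root.

\subsection{Related Work}

The only earlier proof of the theorem that we know is the one in
\cite{youpu}. Our argument draws on three bodies of work.

\textbf{Routing on trees.}
Agarwal and Duchi \cite{agarwal} studied a spanning-tree pipeline in which the
root averages gradients whose delays are twice the depths of their sources.
Their analysis assumes a common convex objective and bounded gradients. Tree
methods for heterogeneous objectives include RelaySum \cite{vogels} and
Spanning Tree Push--Pull \cite{stpp}. From \cite{youpu} we take the algorithm,
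the statement to be proved, and two observations that we prove again. The root
receives a sum of delayed gradients \cite[Section~4.2]{youpu}, and a sample
cannot affect the root before it arrives \cite[Lemma~5.9]{youpu}.

\textbf{Delayed gradients and virtual iterates.}
Analyzing a virtual sequence in place of the true one is the perturbed iterate
method of Mania et al.\ \cite{mania}. Stich and Karimireddy \cite{stich}
obtained a linear dependence on the delay by splitting the gap between the two
sequences into drift and noise, and Lemma~\ref{lem:lag} uses their split. Their
delayed SGD theorem concerns one objective and no momentum. Absorbing the delay
error into the squared norm of the mean update, as in Lemma~\ref{lem:descent},
appears in Lian et al.\ \cite{lian}. Wang et al.\ \cite{wang} aggregate stale
gradients of heterogeneous objectives in an asynchronous method that reuses
samples. In their bound the delay enters the leading term.

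\textbf{Auxiliary sequences for momentum.}
The change of variables that turns heavy-ball steps into plain gradient steps
is well known. See \cite{ghadimi} for convex problems, \cite{yang,yu} for
stochastic nonconvex problems, and \cite{sebbouh,defazio} for its reading as
iterate averaging. Our $z_t$ is this sequence, with a first step adapted to the
initialization of Tree-RGT.

\subsection{Main Contributions}

The tools above are standard. Our contribution is a way to combine them that
replaces the analysis in \cite[Section~5 and Appendix~D]{youpu}; see
Table~\ref{tab:compare}.

\begin{itemize}
\item \textbf{One estimate for delay and momentum.}
The gap between $z_t$ and a delayed root iterate is a combination of past steps
with scalar weights in $[0,1]$. These weights sum to at most
$2D+(1-\beta)^{-1}$, where $\beta$ is the momentum coefficient. No other
property of the weights is needed.

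\item \textbf{The full theorem with smaller constants.}
We prove \cite[Theorem~4.2]{youpu} for every horizon and every admissible
$\beta$, with no bound on gradients or heterogeneity. The proof uses only the
quadratic upper bound for smooth functions, the Cauchy--Schwarz inequality, and
the orthogonality of martingale differences.
\end{itemize}

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
 & You and Pu \cite{youpu} & This paper\\
\midrule
Routing and momentum & matrix kernels (Lemmas 5.1, 5.2) & scalar weights\\
Root increments & six-term expansion (Lemma 5.7) & not needed\\
Disagreement or lag & four-term expansion (Lemma 5.8) & two terms (Lemma~\ref{lem:lag})\\
Noise--gradient correlation & bounded by root increments & zero\\
Initial momentum & separate error terms & a longer first step\\
Constants in the theorem & $240$ and $1200$ & $16$ and $240$\\
\bottomrule
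\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\subsection{Notation and Assumptions}

\textbf{Notation.}
The norm $\norm{\cdot}$ is Euclidean. A sum over times $s<t$ starts at $s=0$,
empty sums vanish, and $0^0=1$. For a deterministic starting point $x^{(0)}$,
put
\[
  \Delta_f:=f(x^{(0)})-\inf f,\qquad
  H_0:=\frac1n\sum_{i=1}^n\norm{\nabla f_i(x^{(0)})}^2,\qquad
  A:=\Delta_fL+H_0 .
\]

\textbf{Assumptions.}
We work under the two hypotheses of \cite{youpu}.

\begin{assumption}[Smoothness]
\label{a:smooth}
Every $f_i$ is differentiable, every $\nabla f_i$ is $L$-Lipschitz with $L>0$,
and $\inf f>-\infty$.
\end{assumption}

\begin{assumption}[Oracles]
\label{a:oracle}
The samples $\xi_i^{(t)}$, for $1\le i\le n$ and $t\ge0$, are mutually
independent. There is $\sigma>0$ such that, for all $i$, $t$ and $x\in\R^d$,
\[
  \E\,g_i(x,\xi_i^{(t)})=\nabla f_i(x),\qquad
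  \E\norm{g_i(x,\xi_i^{(t)})-\nabla f_i(x)}^2\le\sigma^2 .
\]
\end{assumption}

\subsection{Organization of the Paper}

Section~\ref{sec:method} recalls Tree-RGT and states the theorem.
Section~\ref{sec:analysis} introduces the virtual iterate and its estimates,
and Section~\ref{sec:conclusion} concludes. The two appendices contain the
proofs not given in the text.

\section{Tree-Routed Gradient Tracking}
\label{sec:method}

\subsection{The Algorithm and Its Routing Property}

Fix a spanning tree of $\cG$ rooted at agent $1$. Let $h_i$ be the depth of
agent $i$, let $D:=\max_ih_i$, and let $p(i)$ be the parent of $i$, with
$p(1):=1$. You and Pu use a breadth-first tree, for which $D\le D_\cG$. Our
argument applies to any rooted spanning tree.

Tree-RGT \cite[Algorithm~2]{youpu} has a stepsize $\gamma>0$ and a momentum
coefficient $\beta\in[0,1)$. Write $g_i^{(t)}:=g_i(x_i^{(t)},\xi_i^{(t)})$. The
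method starts from $x_i^{(0)}=x^{(0)}$, $y_i^{(0)}=g_i^{(0)}$ and
$m^{(0)}=y_1^{(0)}$, and for $t\ge0$ it sets
\begin{align}
  x_1^{(t+1)}&=x_1^{(t)}-\gamma m^{(t)},\qquad
  x_i^{(t+1)}=x_{p(i)}^{(t)}\quad(i\ne1),\label{eq:alg-x}\\
  y_i^{(t+1)}&=\sum_{j:\,p(j)=i}y_j^{(t)}+g_i^{(t+1)}-g_i^{(t)},\label{eq:alg-y}\\
  m^{(t+1)}&=\beta m^{(t)}+(1-\beta)y_1^{(t+1)}.\label{eq:alg-m}
\end{align}
For $i=1$, the sum in \eqref{eq:alg-y} includes the root's own tracker.

We abbreviate $x_t:=x_1^{(t)}$ and $v_t:=y_1^{(t)}/n$, and we set
$x_t:=x^{(0)}$ for $t<0$. The tree enters the analysis only through the
following identity.

\begin{lemma}[What the root receives]
\label{lem:routing}
For every $t\ge0$,
\begin{equation}
  \label{eq:v}
  v_t=\frac1n\sum_{i:\,h_i\le t}g_i\bigl(x_{t-2h_i},\xi_i^{(t-h_i)}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:routing}.
\end{proof}

\subsection{Convergence Guarantees}

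The next statement is \cite[Theorem~4.2]{youpu}, with $16$ and $240$ in place
of $240$ and $1200$.

\begin{theorem}[Convergence of Tree-RGT]
\label{thm:main}
Let Assumptions~\ref{a:smooth} and~\ref{a:oracle} hold, with $n\ge2$ and $A>0$.
Given an integer $T\ge1$, choose
\[
  \gamma=\min\Bigl\{\frac{\sqrt A}{L\sqrt{nT\sigma^2}},\frac1{60nDL}\Bigr\},
  \qquad
  0\le\beta\le1-\max\Bigl\{\min\Bigl\{60\sqrt{\frac{nA}{T\sigma^2}},\frac1D\Bigr\},
  \frac1{\sqrt T}\Bigr\}.
\]
Then the root iterates of Tree-RGT satisfy
\[
  \frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x_1^{(t)})}^2
  \le16\sqrt{\frac{A\sigma^2}{nT}}+\frac{240DA}{T}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

\begin{corollary}[Mini-batches]
\label{cor:batch}
Suppose each oracle call averages $B$ independent samples, and choose $\gamma$
and $\beta$ as in Theorem~\ref{thm:main} with $\sigma^2/B$ in place of
$\sigma^2$. Then $T^{-1}\sum_{t<T}\E\norm{\nabla f(x_t)}^2\le\varepsilon^2$
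whenever $\varepsilon>0$ and
\[
  T\ge\frac{1024A\sigma^2}{nB\varepsilon^4}+\frac{480DA}{\varepsilon^2}.
\]
\end{corollary}
\begin{proof}
The averaged oracle satisfies Assumption~\ref{a:oracle} with variance
$\sigma^2/B$. For such $T$, each term in the bound of Theorem~\ref{thm:main} is
at most $\varepsilon^2/2$.
\end{proof}

\textbf{Transient time and network dependence.}
The first term in Theorem~\ref{thm:main} dominates when
$T\ge225nD^2A/\sigma^2$. On a breadth-first tree this gives the
$\cO(nD_\cG^2)$ transient time of \cite{youpu}. By Jensen's inequality, a
uniformly chosen root iterate in Corollary~\ref{cor:batch} has expected
gradient norm at most $\varepsilon$. With $A$ and $\sigma$ fixed, the number of
optimization rounds is therefore within the order \eqref{eq:benchmark} on every
connected graph. You and Pu call this uniformly optimal network dependence.

\section{Convergence Analysis}
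\label{sec:analysis}

In this section Assumptions~\ref{a:smooth} and~\ref{a:oracle} are in force,
while $\gamma>0$, $\beta\in[0,1)$ and $T\ge1$ are arbitrary.

\subsection{Exact Representation of the Root and Virtual Iterates}

Set
\[
  \eta:=n\gamma,\qquad
  \eta_0:=\frac{\eta}{1-\beta},\qquad
  \eta_t:=\eta\quad(t\ge1),\qquad
  \theta:=2(\eta_0+D\eta).
\]
The virtual iterate is defined by
\[
  z_0:=x_0,\qquad z_{t+1}:=z_t-\eta_tv_t .
\]
Its longer first step matches the initialization, which reads
$\gamma m^{(0)}=(1-\beta)\eta_0v_0$. Induction on \eqref{eq:alg-m} then gives
$\gamma m^{(t)}=(1-\beta)\sum_{s=0}^t\beta^{t-s}\eta_sv_s$. Adding up the root
steps in \eqref{eq:alg-x} and summing a geometric series, we obtain
\begin{equation}
  \label{eq:xz}
  x_t=x_0-\sum_{s<t}(1-\beta^{t-s})\,\eta_sv_s,
  \qquad
  z_t=x_0-\sum_{s<t}\eta_sv_s .
\end{equation}
The formula for $x_t$ also holds for $t<0$. Thus the two sequences take the
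same steps, but the root takes each of them gradually.

\subsection{Noise, Lag and Descent Estimates}

Split $v_t$ into drift and noise, and let $\cF_t$ record the samples that reach
the root before time $t$:
\[
  u_t:=\frac1n\sum_{i:\,h_i\le t}\nabla f_i(x_{t-2h_i}),\qquad
  e_t:=v_t-u_t,\qquad
  \cF_t:=\sigma\bigl(\xi_i^{(s)}:s+h_i<t\bigr).
\]

\begin{lemma}[Noise]
\label{lem:noise}
The vectors $x_t$, $z_t$, $u_t$ and $e_0,\dots,e_{t-1}$ are $\cF_t$-measurable,
and
\[
  \E[e_t\mid\cF_t]=0,\qquad \E\norm{e_t}^2\le\sigma^2/n .
\]
In particular, $\E\langle e_s,e_t\rangle=0$ for $s\ne t$.
\end{lemma}
\begin{proof}
If $x_s$ is $\cF_t$-measurable for all $s\le t$, then $v_0,\dots,v_t$ are
$\cF_{t+1}$-measurable by \eqref{eq:v}, and so are $x_{t+1}$ and $z_{t+1}$ by
\eqref{eq:xz}. The measurability claims follow by induction. The samples
$\xi_i^{(t-h_i)}$ in \eqref{eq:v} are independent of one another and of
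$\cF_t$. Given $\cF_t$, the vector $ne_t$ is therefore a sum of at most $n$
independent centered vectors, each with second moment at most $\sigma^2$.
\end{proof}

Lipschitz gradients grow at most linearly, so by induction all these vectors
are square integrable and every expectation below is finite. We measure the
total drift and the total noise by
\[
  U:=\sum_{t<T}\eta_t\,\E\norm{u_t}^2,\qquad
  V:=\frac{\sigma^2}{n}\sum_{t<T}\eta_t^2 .
\]
The next lemma is our single error estimate. It needs no condition on the
stepsize.

\begin{lemma}[Lag]
\label{lem:lag}
For every integer $k$ with $0\le k\le2D$,
\[
  \sum_{t<T}\eta_t\,\E\norm{x_{t-k}-z_t}^2\le2\theta(\theta U+V).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:lag}.
\end{proof}

The lag controls the bias of $u_t$. Indeed, $x_{t-2h_i}=x_0$ whenever $h_i>t$,
so
\begin{equation}
  \label{eq:bias}
  \nabla f(z_t)-u_t
  =\frac1n\sum_{i=1}^n\bigl(\nabla f_i(z_t)-\nabla f_i(x_{t-2h_i})\bigr)+b_t,
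  \qquad
  b_t:=\frac1n\sum_{i:\,h_i>t}\nabla f_i(x_0).
\end{equation}
Each $\nabla f_i$ is compared only with itself, which is why no heterogeneity
bound is needed. The start-up term $b_t$ vanishes for $t\ge D$, and
$\norm{b_t}^2\le H_0$ by Cauchy--Schwarz. Descent along $z_t$ now gives the
following bound.

\begin{lemma}[Descent]
\label{lem:descent}
If $L\theta\le1/3$, then
\[
  \sum_{t<T}\eta_t\,\E\norm{\nabla f(x_t)}^2\le4\Delta_f+2\theta H_0+6LV .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:descent}.
\end{proof}

\begin{remark}[The source of $H_0$]
The quantity $H_0$ enters only through $b_t$, because the root moves before it
has heard from every agent. Suppose the root instead keeps $m^{(t)}=0$ for
$t<D$. The same proofs then apply with $v_t=u_t=0$ and $b_t=\nabla f(x_0)$ for
$t<D$. Since $\norm{\nabla f(x_0)}^2\le2L\Delta_f$, Theorem~\ref{thm:main}
holds for this variant with $A$ replaced throughout by $3L\Delta_f$.
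\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Seen from the virtual iterate, Tree-RGT is mini-batch SGD with gradients
evaluated at lagging points. Routing contributes a lag of at most $2D$ steps,
and momentum contributes an effective lag of order $(1-\beta)^{-1}$. The two
lags add, so one estimate and one stepsize condition handle both. This yields
the theorem of You and Pu with smaller constants. The argument relies on each
sample entering exactly one aggregate $v_t$. Routing schemes that reuse samples
would need a different treatment of the noise.

\appendix

\section{Proofs for Section~\ref{sec:method}}

\subsection{Proof of Lemma~\ref{lem:routing}}
\label{pf:routing}

Since $h_{p(i)}=h_i-1$ for $i\ne1$, induction on $t$ in \eqref{eq:alg-x} gives
$x_i^{(t)}=x_{t-h_i}$. Set $y_i^{(t)}=g_i^{(t)}=0$ for $t<0$, so that
\eqref{eq:alg-y} holds for all integers $t$, and let
$G_t:=\sum_ig_i^{(t-h_i)}$. Apply \eqref{eq:alg-y} to $y_i^{(t-h_i)}$ and sum
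over $i$:
\[
  \sum_iy_i^{(t-h_i)}
  =y_1^{(t-1)}+\sum_{j\ne1}y_j^{(t-h_j)}+G_t-G_{t-1}.
\]
The non-root trackers cancel, so $y_1^{(t)}-G_t$ does not depend on $t$. It is
zero at $t=-1$. Hence $y_1^{(t)}=G_t$, which is \eqref{eq:v}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

In terms of $\eta=n\gamma$, the hypotheses say that
\[
  L\eta=\min\Bigl\{\sqrt{\frac{nA}{T\sigma^2}},\frac1{60D}\Bigr\},\qquad
  1-\beta\ge60L\eta,\qquad 1-\beta\ge\frac1{\sqrt T}.
\]
The first two give $L\theta\le2(\frac1{60}+\frac1{60})<\frac13$. So
Lemma~\ref{lem:descent} applies, and $4\Delta_f+2\theta H_0\le4A/L$. The third
gives $\eta_0^2\le T\eta^2$, and hence $V\le2T\eta^2\sigma^2/n$. As
$\eta_t\ge\eta$, division by $\eta T$ yields
\[
  \frac1T\sum_{t<T}\E\norm{\nabla f(x_t)}^2
  \le\frac{4A}{L\eta T}+\frac{12L\eta\sigma^2}{n}
  \le\frac{4A}{T}\Bigl(\sqrt{\frac{T\sigma^2}{nA}}+60D\Bigr)
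  +12\sqrt{\frac{A\sigma^2}{nT}} .
\]
The right side equals $16\sqrt{A\sigma^2/(nT)}+240DA/T$. \qed

\section{Proofs for Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:lag}}
\label{pf:lag}

Subtracting the two formulas in \eqref{eq:xz} gives
\[
  x_{t-k}-z_t=\sum_{s<t}c_{t-s}\,\eta_s(u_s+e_s),
  \qquad c_j:=\beta^{\max\{j-k,0\}}\in[0,1].
\]
We have $\eta\sum_{j\ge1}c_j=k\eta+\beta\eta_0\le\theta-\eta_0$, and every
stepsize other than $\eta_0$ equals $\eta$. Therefore
\begin{equation}
  \label{eq:weights}
  \sum_{s<t}c_{t-s}\eta_s\le\theta\quad\text{for each }t\ge0,
  \qquad
  \sum_{t>s}c_{t-s}\eta_t\le\theta\quad\text{for each }s\ge0 .
\end{equation}
For the drift, use Cauchy--Schwarz with the first bound in \eqref{eq:weights}.
For the noise, use Lemma~\ref{lem:noise} and $c_j^2\le c_j$. This gives
\begin{align*}
  \E\norm{x_{t-k}-z_t}^2
  &\le2\,\E\Bigl\|\sum_{s<t}c_{t-s}\eta_su_s\Bigr\|^2
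     +2\,\E\Bigl\|\sum_{s<t}c_{t-s}\eta_se_s\Bigr\|^2\\
  &\le2\sum_{s<t}c_{t-s}
     \Bigl(\theta\eta_s\E\norm{u_s}^2+\frac{\eta_s^2\sigma^2}{n}\Bigr).
\end{align*}
Multiply by $\eta_t$ and sum over $t<T$. By the second bound in
\eqref{eq:weights}, the total is at most $2\theta(\theta U+V)$. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}
\label{pf:descent}

The $L$-smoothness of $f$ and Lemma~\ref{lem:noise} give
\[
  \E f(z_{t+1})\le\E f(z_t)-\eta_t\E\langle\nabla f(z_t),u_t\rangle
  +\frac{L\eta_t^2}{2}\Bigl(\E\norm{u_t}^2+\frac{\sigma^2}{n}\Bigr).
\]
Use $2\langle a,u\rangle=\norm a^2+\norm u^2-\norm{a-u}^2$ and
$\eta_t\le\theta$, and sum over $t<T$:
\begin{equation}
  \label{eq:d1}
  \sum_{t<T}\eta_t\E\norm{\nabla f(z_t)}^2+(1-L\theta)U
  \le2\Delta_f+LV+\sum_{t<T}\eta_t\E\norm{\nabla f(z_t)-u_t}^2 .
\end{equation}
Put $R:=2L^2\theta(\theta U+V)$. By \eqref{eq:bias},
\[
  \norm{\nabla f(z_t)-u_t}^2
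  \le\frac{2L^2}{n}\sum_{i=1}^n\norm{x_{t-2h_i}-z_t}^2+2\norm{b_t}^2 .
\]
Since $\sum_t\eta_t\norm{b_t}^2\le H_0\sum_{t<D}\eta_t\le\theta H_0/2$,
Lemma~\ref{lem:lag} with $k=2h_i$ gives
\begin{equation}
  \label{eq:d2}
  \sum_{t<T}\eta_t\E\norm{\nabla f(z_t)-u_t}^2\le2R+\theta H_0 .
\end{equation}
Also $\frac12\norm{\nabla f(x_t)}^2\le\norm{\nabla f(z_t)}^2+L^2\norm{x_t-z_t}^2$,
so Lemma~\ref{lem:lag} with $k=0$ gives
\begin{equation}
  \label{eq:d3}
  \frac12\sum_{t<T}\eta_t\E\norm{\nabla f(x_t)}^2
  \le\sum_{t<T}\eta_t\E\norm{\nabla f(z_t)}^2+R .
\end{equation}
Adding \eqref{eq:d1}, \eqref{eq:d2} and \eqref{eq:d3}, we find
\[
  \frac12\sum_{t<T}\eta_t\E\norm{\nabla f(x_t)}^2+(1-L\theta)U
  \le2\Delta_f+\theta H_0+LV+3R .
\]
Because $L\theta\le\frac13$, we have $1-L\theta\ge\frac23$ and
$3R\le\frac23U+2LV$. Cancel $\frac23U$ and multiply by two. \qed

\begin{thebibliography}{99}

\bibitem{agarwal}
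A.~Agarwal and J.~C. Duchi,
\emph{Distributed delayed stochastic optimization},
NeurIPS, 2011. arXiv:1104.5525.

\bibitem{defazio}
A.~Defazio,
\emph{Momentum via primal averaging: Theoretical insights and learning rate
schedules for non-convex optimization},
arXiv:2010.00406, 2020.

\bibitem{ghadimi}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson,
\emph{Global convergence of the heavy-ball method for convex optimization},
European Control Conference, 2015.

\bibitem{lian}
X.~Lian, Y.~Huang, Y.~Li, and J.~Liu,
\emph{Asynchronous parallel stochastic gradient for nonconvex optimization},
NeurIPS, 2015. arXiv:1506.08272.

\bibitem{lu}
Y.~Lu and C.~De~Sa,
\emph{Optimal complexity in decentralized training},
ICML, 2021, pp.~7111--7123.

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan,
\emph{Perturbed iterate analysis for asynchronous stochastic optimization},
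SIAM J. Optim., 27 (2017), pp.~2202--2229.

\bibitem{sebbouh}
O.~Sebbouh, R.~M. Gower, and A.~Defazio,
\emph{Almost sure convergence rates for stochastic gradient descent and
stochastic heavy ball},
COLT, 2021. arXiv:2006.07867.

\bibitem{stich}
S.~U. Stich and S.~P. Karimireddy,
\emph{The error-feedback framework: Better rates for SGD with delayed gradients
and compressed updates},
J. Mach. Learn. Res., 21 (2020). arXiv:1909.05350.

\bibitem{vogels}
T.~Vogels, L.~He, A.~Koloskova, S.~P. Karimireddy, T.~Lin, S.~U. Stich, and M.~Jaggi,
\emph{RelaySum for decentralized deep learning on heterogeneous data},
NeurIPS, 2021.

\bibitem{wang}
X.~Wang, Y.~Sun, H.-T. Wai, and J.~Zhang,
\emph{Dual-delayed asynchronous SGD for arbitrarily heterogeneous data},
arXiv:2405.16966, 2024.

\bibitem{yang}
T.~Yang, Q.~Lin, and Z.~Li,
\emph{Unified convergence analysis of stochastic momentum methods for convex
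and non-convex optimization},
arXiv:1604.03257, 2016.

\bibitem{stpp}
R.~You and S.~Pu,
\emph{Distributed learning over arbitrary topology: Linear speed-up with
polynomial transient time},
arXiv:2503.16123, 2025.

\bibitem{youpu}
R.~You and S.~Pu,
\emph{Optimal network dependence in distributed stochastic optimization via
tree routing},
arXiv:2609.18101, 2026.

\bibitem{yu}
H.~Yu, R.~Jin, and S.~Yang,
\emph{On the linear speedup analysis of communication efficient momentum SGD
for distributed non-convex optimization},
ICML, 2019. arXiv:1905.03817.

\end{thebibliography}

\end{document}
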